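# The Capacity of Public Persuasion for Algorithmic Recourse in Concentrated Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker with a secret classifier can use private recommendations to persuade decision subjects to improve their features instead of manipulating them. We ask how many subjects it can persuade once they pool their profiles and recommendations. We assume that the population is concentrated with respect to the cost of manipulation, as many high-dimensional distributions are, and that improved profiles have bounded density with respect to the population. If the classifier comes from a class of VC dimension $D$ and improvement costs $c$, we show that no signaling policy, under any prior, persuades more than $O(D/c^2)$ subjects in expectation, plus an exponentially small fraction of the population.

This rate is tight. We attain it for linear and polynomial rules with centered Gaussian priors on binary features, when $c$ is small, improvement changes a constant fraction of the features, and manipulation is not too cheap. Our policy masks each recommendation with a key derived from the classifier itself. In contrast, in a linear example, publishing optimal private recommendations fails at a population size that does not grow with the dimension. Finally, for centered Gaussian priors with Lipschitz feature maps, and independent improved profiles whose law is comparable to the population's, we show that the kernel spectrum determines whether a constant fraction of subjects can be persuaded at some constant cost.

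## 1 Introduction

Lenders, employers and universities often keep their assessment rules secret, yet are expected to advise applicants on how to do better. Harris et al. [14] modeled this advice as Bayesian persuasion [16]. They showed that a well-designed recommendation can induce far more desirable behavior than either silence or full disclosure.

Their model assumes that each recommendation stays private. In practice, applicants compare notes. A single recommendation says little about the rule, but many together may reveal a cheap way to game it. Harris et al. close with two open directions: public persuasion, and rules that are not linear. We address both through one question: *how many decision subjects can a single secret rule persuade to improve, if they share everything they are told?*

Showing that a particular kind of recommendation leaks the rule does not answer this question. The decision maker may add noise, correlate its messages, or advise only a carefully chosen subset of a huge population. We bound all such policies at once. In concentrated populations, a secret rule turns out to have a limited *capacity* for persuasion, governed by the complexity of the rule.

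**Our contributions.**

1. We give a linear example in which an optimal private policy persuades a $1/(1+c)$ fraction of subjects. When its recommendations are published, this fraction drops below any given constant at a population size independent of the dimension (Section 3).
2. For concentrated populations with plausible improvements, we prove that every public policy persuades $O(D/c^2)$ subjects, plus an exponentially small fraction. This holds for every class of VC dimension $D$ and every prior, with no logarithmic factors (Section 4).
3. For centered Gaussian priors, we construct a policy whose pooled recommendations leave little to gain from manipulation. It requires small $c$, improvements that change the features substantially, and manipulation that is not too cheap. For degree-$\ell$ polynomial rules on $d$ uniform binary features, it shows that the optimum is $\Theta(\min\{n,d^\ell/c^2\})$, for $n$ subjects up to an exponential limit (Section 5).
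4. For Gaussian priors with Lipschitz feature maps and independent improved profiles of comparable law, we give a necessary and sufficient spectral condition for persuading a constant fraction of a concentrated population (Section 6).

### 1.1 Related work

**Strategic responses to hidden rules.** Our model combines the recommendations of [14] with the costly manipulation of Hardt et al. [13]. The closest work in motivation is by Chen et al. [5], who show that a system may withhold recourse when subjects share it and use it to manipulate. Cohen et al. [6] optimize the public release of a set containing the true classifier. Geary and Gouk [10] find experimentally that concealment loses its advantage when subjects pool observations. Braverman and Garg [3] show how randomized acceptance deters manipulation. These works do not bound the number of improvements that an arbitrary signal can induce in terms of the complexity of the rule.

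**Model extraction.** Explanations can be used to reconstruct a model [1, 20], and Gaikwad [9] studies how the number of queries needed depends on the abstention rule. Such results concern particular response formats. Our upper bound covers all formats, including those that never allow reconstruction.

**Bayesian persuasion.** Dughmi and Xu [8] exhibit large gaps between public and private persuasion. Haghtalab et al. [12] quantify the cost of leaked signals when states and actions are binary. Here the state is a classifier, and the number of tolerable leaks depends on its complexity.

**Techniques.** The observation that concentration of measure produces cheap adversarial perturbations appears in [11, 18]. Our concentration assumption is the one in Bubeck and Sellke's law of robustness [4], which bounds the Lipschitz constant of a parametric model that fits noisy data. We must instead control posteriors, which are arbitrary mixtures of rules. We do so by combining concentration with a sample compression argument in the style of Littlestone and Warmuth [17]. Our construction borrows the idea of a one-time pad, and the device of cancelling low-order Hermite coefficients used in statistical query lower bounds [7].

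## 2 Setting and background

Profiles lie in a metric space $(\mathcal X,\rho)$. The assessment rule $h:\mathcal X\to\{0,1\}$ is drawn from a common prior $\Pi$. There are $n$ decision subjects, whose *types* are i.i.d. and independent of $h$. A type consists of an initial profile $x\sim P$ and improved profiles $x^1,\dots,x^m$, which may depend on $x$ arbitrarily. When $m=1$ we write $x'$ for the improved profile and $P'$ for its law.

As in [14], each subject takes one action.

- They may *improve* to some $x^a$, receiving utility $h(x^a)-c$, where $c\in(0,1]$.
- They may *manipulate* to any $y\in\mathcal X$, receiving utility $h(y)-\rho(x,y)$. The choice $y=x$ means doing nothing.

The decision maker's utility is the number of subjects who improve.

**Assumption 2.1 (Concentration).** Every 1-Lipschitz $f:\mathcal X\to\mathbb R$ is $P$-integrable and satisfies $\mathbb E_P\,e^{t(f-\mathbb E_Pf)}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

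For example, let $P$ be uniform on $\{\pm1\}^d$, and let each falsified attribute cost $A/d$. Then the assumption holds with $\sigma=A/(2\sqrt d)$, by the bounded differences inequality [2]. For the uniform law on the unit sphere in $\mathbb R^d$ with cost $A\|x-y\|$, it holds with $\sigma=O(A/\sqrt d)$.

**Assumption 2.2 (Plausible improvements).** For some $K\ge1$, the law of each $x^a$ is at most $K\cdot P$.

In words, improved applicants resemble applicants who occur in the population, a common requirement on recourse [15]. The assumption holds if $x^a$ has the law of $P$ conditioned on a set of qualified profiles of mass $1/K$.

### 2.1 Public persuasion

> **Interaction protocol**
>
> 1. The decision maker commits to a signaling policy, which is a randomized map from the rule and the $n$ types to a signal.
> 2. The rule and the types are drawn.
> 3. Every subject observes all types and the signal.
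> 4. Every subject takes an action that maximizes their posterior expected utility.

Let $g(y)$ be the posterior probability that $h(y)=1$.

**Definition 2.3.** Subject $i$ is *persuaded* if, for some $a$,
$$g(x_i^a)-c\ \ge\ g(y)-\rho(x_i,y)\qquad\text{for all }y\in\mathcal X.\tag{1}$$
We write $\mathrm{OPT}(n)$ for the supremum, over policies, of the expected number of persuaded subjects.

The function $\mathrm{OPT}$ is nondecreasing, because a policy may ignore some subjects. Signals are unrestricted. On a finite $\mathcal X$, replacing a signal by the list of best responses to it gives Bayesian incentive-compatible recommendations of at least the same value.

We assume that the suprema and selections below are measurable, which is automatic when $\mathcal X$ is finite. The letter $C$ denotes a universal constant, and $\Phi$ is the standard normal distribution function.

## 3 The cost of publishing private recommendations

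Let $\mathcal X$ be the unit sphere in $\mathbb R^d$, with $\rho(x,y)=4\|x-y\|$. Let $h(x)=\mathbf 1\{\langle\theta,x\rangle\ge0\}$ with $\theta\sim N(0,I_d)$. Each type $(x,x')$ is a uniformly random orthonormal pair, and $c\le1/3$.

Consider the following policy $\mathcal S^*$ for a single subject. If $h(x)=1$ and $h(x')=0$, it recommends doing nothing with probability $4c/(1+c)$. In every other case it recommends improving.

**Proposition 3.1.** *The policy $\mathcal S^*$ is an optimal private policy, and persuades with probability $1/(1+c)$. For every $\eta>0$ there is $n_0=n_0(c,\eta)$ with the following property. If $n,d\ge n_0$, then running $\mathcal S^*$ independently for each subject and publishing the recommendations persuades at most $\eta n$ subjects in expectation.*

*Proof sketch.* Subjects who are told to do nothing have accepted profiles. A small step toward the sum of a few such profiles is almost always accepted. See Appendix A.

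The results below show that, for small fixed $c$ and large $d$, a different policy persuades $\Theta(d/c^2)$ subjects in this example. They also show that no policy does better unless the population is exponentially large.

## 4 Bounding the value of every public policy

**Theorem 4.1 (Capacity bound).** *Suppose Assumptions 2.1 and 2.2 hold, and $\Pi$ is supported on a class of VC dimension at most $D$, where $D\ge1$.*

*(a) For every $n$,*
$$\mathrm{OPT}(n)\ \le\ C\,\frac{D}{c^2}\;+\;C\,nmK\exp\Big(-\frac{c^2}{64\sigma^2}\Big).$$
*The bound remains true if the decision maker, after seeing the types, may choose any common belief over the class.*

*(b) Suppose $\mathcal X$ is finite, and subjects may also improve and then manipulate from the improved profile. Then the bound holds for the expected number who improve, with or without manipulating, after replacing $D$ by $D(1+\sigma^2\ln|\mathcal X|/c^2)$.*

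*Proof sketch.* If $2k\gg D/c^2$ subjects are persuaded, they can be split into two halves whose improved profiles have nearly equal acceptance rates under every rule. Consider all $k$-tuples of profiles that match the first half in this sense. The improved profiles of the second half belong to this set. Their initial profiles must be far from it, or manipulation would pay. Concentration makes this combination unlikely enough for a union bound over all choices of the two halves. See Appendix B.

Two features of the theorem cannot be removed, as the example of Section 3 shows.

- Some term linear in $n$ is needed. Full disclosure persuades each subject with a positive probability that does not depend on $n$.
- Assumption 2.2 cannot be dropped. If everyone instead improves to the same profile $z$, then announcing $h(z)$ persuades at least $n/4$ subjects in expectation.

The bound also applies when information spreads only by word of mouth.

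**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let signals be private and arbitrarily correlated. Suppose each subject also sees the types and signals of $k-1$ uniformly random other subjects, chosen independently of the rule, types and signals. Then the expected fraction persuaded is at most $CD/(c^2k)+CmKe^{-c^2/(64\sigma^2)}$.*

## 5 Constructing a policy that attains the capacity

From now on $m=1$. A *Gaussian prior* is given by a feature map $\Psi$ from $\mathcal X$ to the unit sphere of some $\mathbb R^M$, with
$$h(x)=\mathbf 1\{\langle\theta,\Psi(x)\rangle\ge0\},\qquad\theta\sim N(0,I_M).$$
This covers linear rules, polynomial rules and finite-dimensional kernel rules.

Fix an orthogonal projection $R$ of $\mathbb R^M$, which selects the part of the rule used for signaling. The choice $R=I$ suffices until Section 6. For independent $z,z'\sim(P+P')/2$, put
$$\nu_r=\mathbb E\,\langle R\Psi(z),R\Psi(z')\rangle^r,\qquad r\in\{2,4\}.$$
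The quantity $1/\nu_2$ acts as an effective dimension. It equals $d$ in the example of Section 3.

**Definition 5.1.** A subject is *$q$-eligible* if the parallelogram spanned by $R\Psi(x)$ and $R\Psi(x')$ has area at least $q$.

**Theorem 5.2.** *For all $q,\eta\in(0,1)$ there is $\delta\in(0,1)$ with the following property. Consider any Gaussian prior and any distribution of types, and let $p$ be the probability of being $q$-eligible. Suppose that*
$$c\le\delta,\qquad n\nu_2\le\delta/c^2,\qquad n\nu_4\le\delta,$$
*and that*
$$\rho(x,y)+c\ \ge\ 4\|\Psi(x)-\Psi(y)\|\qquad\text{for all }x,y.\tag{2}$$
*Then Algorithm 1, with suitable $\tau$ and $\varepsilon$, persuades at least $(p-\eta)n$ subjects in expectation.*

The algorithm uses a fixed even function $\kappa:\mathbb R\to\{\pm1\}$, constructed in Lemma C.1.

> **Algorithm 1: Masked recommendations**
>
> 1. For each $q$-eligible $j$, let $u_j$ be the unit vector along the component of $R\Psi(x_j')$ orthogonal to $R\Psi(x_j)$. For other $j$, set $u_j=0$.
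> 2. Let $Q$ project onto the eigenvectors of $\sum_ju_ju_j^\top$ with eigenvalue above $1/(2\tau^2)$. Set $\bar u_j=(I-Q)u_j$.
> 3. Let $J$ consist of the eligible $i$ such that $\|Qu_i\|\le\varepsilon$ and $\sum_{j\ne i}\langle u_j,e\rangle^4\le\varepsilon^4$ for each $e\in\{u_i,\Psi(x_i),\Psi(x_i')\}$. Let $U$ have rows $\bar u_j^\top$ for $j\in J$.
> 4. Draw an independent $\tilde\theta\sim N(0,I_M)$. Set $\alpha=(\theta+\tilde\theta)/\sqrt2$ and $\xi=(\theta-\tilde\theta)/\sqrt2$.
> 5. Draw $w\sim N(\tau U\xi,\ I-\tau^2UU^\top)$. Set $v_j=\kappa(\langle\alpha,u_j\rangle)\,w_j$.
> 6. For each $j\in J$, publish $s_j=\mathbf 1\{v_j\notin[-\eta,0]\}$, where $1$ means "improve".

*Proof sketch.* The rule is split into independent halves $\alpha$ and $\xi$. Each $w_j$ is a weak hint about $\xi$, and pooled hints would reveal a direction for gaming. We therefore flip each hint by a key computed from $\alpha$. The keys are nearly uncorrelated, so the hints do not add up, and $g$ stays 4-Lipschitz in $\Psi$. However, a subject's key tends to be $+1$ when their improved profile is near the decision boundary, which is when the hint matters. Each hint thus keeps a value of order $\tau$ for its own subject. See Appendix C.

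Together, the two theorems determine the capacity of polynomial rules.

**Corollary 5.3 (Tight capacity).** *Fix $\ell\ge1$, $K\ge1$ and $b\in(0,1)$. Let $P$ be uniform on $\{\pm1\}^d$, let each falsified attribute cost $A/d$, and let $\Psi(x)=x^{\otimes\ell}/d^{\ell/2}$. Suppose that $P'\le KP$, and that $|\langle x,x'\rangle|\le(1-b)d$ with probability at least $1/2$. There is $c_0>0$ such that, whenever $c\le c_0$, $A\ge16\ell/c$ and $2\le n\le\exp(c^2d/(16A^2))$,*
$$\mathrm{OPT}(n)=\Theta\Big(\min\Big\{n,\ \frac{d^\ell}{c^2}\Big\}\Big).$$
*Both $c_0$ and the implied constants depend only on $\ell$, $K$ and $b$.*

These rules have VC dimension $\Theta(d^\ell)$, so the term $D/c^2$ in Theorem 4.1 is optimal in both $D$ and $c$. Capacity here follows the number of parameters, so a more complex secret rule on the same features can persuade more people.

## 6 Characterizing when Gaussian priors permit persuasion

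The VC dimension can overstate the capacity of a particular prior, since some parameters may barely affect decisions. For Gaussian priors, the relevant quantity is spectral. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\mathbb E_P[\Psi\Psi^\top]$, which sum to $1$, and define
$$T_n=\sum_i\min\{\lambda_i,1/n\}.$$
Sums of this form also measure the local complexity of kernel classes [19].

**Theorem 6.1.** *Consider a sequence of instances with Gaussian priors, the $n$-th having $n$ subjects. Suppose that:*

- *Assumption 2.1 holds with $\sigma=\sigma_n\to0$;*
- *$\rho(x,y)\ge4\|\Psi(x)-\Psi(y)\|$ for all $x,y$;*
- *$x'$ is independent of $x$, and $P/K\le P'\le KP$ for a fixed $K$.*

*Then $\mathrm{OPT}(n)=o(n)$ for every fixed $c>0$ if and only if $T_n\to0$.*

No bound on the number of parameters is needed. The proof is in Appendix D.

## 7 Conclusion

In a concentrated population with plausible improvements, a secret rule of VC dimension $D$ can publicly persuade $O(D/c^2)$ subjects, apart from an exponentially small fraction. Masked recommendations attain this rate for linear and polynomial rules under the conditions of Corollary 5.3. Several questions remain open.

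**Unknown groups.** Algorithm 1 needs to know which subjects pool their information. We do not prove a matching lower bound for the random peers of Corollary 4.2.

**Combined actions.** On binary features, Theorem 4.1(b) preserves the linear dependence on $D$ but loses a factor of order $1+A^2/c^2$. We do not know whether this loss is necessary.

**Other priors.** Our lower bounds use centered Gaussian priors and substantial improvements, and we have not optimized their constants. It would be useful to determine the capacity under informative priors and small improvements.

## A Proof of Proposition 3.1

**Private optimality.** Under any private policy, let $E$ be the event that the subject improves. Since $\mathbb E\,h(x)=\mathbb E\,h(x')$,
$$c\,\mathbb P(E)\le\mathbb E[(h(x')-h(x))\mathbf 1_E]=\mathbb E[(h(x)-h(x'))\mathbf 1_{E^c}]\le1-\mathbb P(E).$$
Hence $\mathbb P(E)\le1/(1+c)$.

The bits $h(x)$ and $h(x')$ are independent and uniform given the type. So $\mathcal S^*$ recommends improving with probability $1/(1+c)$, and after this recommendation $g(x')-g(x)=c$. The posterior then has density at most $2$ with respect to the prior, so
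$$g(y)-g(x)\le2\cdot\frac{\angle(x,y)}{2\pi}\le\frac{\|x-y\|}2 .$$
Manipulation therefore does not pay, and (1) holds. After the other recommendation $g(x)=1$, so doing nothing is optimal.

**Publication.** Fix an integer $t\le d$. The number of subjects told to do nothing is binomial with parameters $n$ and $c/(1+c)$. It is thus at least $t$ with probability tending to $1$ as $n\to\infty$, uniformly in $d$. On this event, let $T$ be the first $t$ such subjects, and put $z=t^{-1/2}\sum_{j\in T}x_j$.

Given $\theta$ and the recommendations, the $x_j$ with $j\in T$ are independent and uniform on the accepted hemisphere. Hence $\mathbb E\|z\|^2\le1+t/d\le2$.

Write $V_j=\sqrt d\,\langle\theta,x_j\rangle/\|\theta\|$. For $j\in T$ we have $V_j\ge0$, $\mathbb EV_j^2=1$ and $\mathbb EV_j^4\le3$. Hölder's inequality gives $\mathbb EV_j\ge1/\sqrt3>1/2$. By Chebyshev's inequality, $\sum_{j\in T}V_j<t/4$ with probability at most $16/t$.

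Put $\varepsilon=t^{-1/3}$, and let subject $i$ manipulate to the normalization $y$ of $x_i+\varepsilon z$. Since $\|y-x_i\|\le2\varepsilon\|z\|$, the expected cost is at most $12\varepsilon$. Rejection requires $\sum_{j\in T}V_j<t/4$ or $|V_i|\ge\varepsilon\sqrt t/4$. Unconditionally $\mathbb EV_i^2=1$, so these events have total probability at most $16/t+16/(\varepsilon^2t)\le32\varepsilon$.

If $i$ is persuaded, then $1-g(y)+\rho(x_i,y)\ge c$. By Markov's inequality, the probability that $T$ exists and $i$ is persuaded is at most $44t^{-1/3}/c$. Choosing first $t$ and then $n_0\ge t$ large completes the proof. ∎

## B Proofs for Section 4

Let $\mathcal H$ be the class of rules. For a tuple $\mathbf y$ of profiles, let $h(\mathbf y)$ and $g(\mathbf y)$ denote averages over its entries. Define
$$\operatorname{disc}(\mathbf y,\mathbf z)=\sup_{h\in\mathcal H}|h(\mathbf y)-h(\mathbf z)|,\qquad\bar\rho(\mathbf y,\mathbf z)=\frac1k\sum_{j=1}^k\rho(y_j,z_j),$$
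the latter for tuples of the same length $k$. Since $g$ is a mixture of rules in $\mathcal H$, we have $|g(\mathbf y)-g(\mathbf z)|\le\operatorname{disc}(\mathbf y,\mathbf z)$.

We use the following standard bound [21, Section 8.3]. There is a universal $C_0$ such that, for all $z_1,\dots,z_k$ and independent uniform signs $\epsilon_j$,
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1k\sum_j\epsilon_jh(z_j)\Big|\le C_0\sqrt{D/k}.\tag{3}$$

**Lemma B.1.** *Any $2k$ profiles can be split into two $k$-tuples with discrepancy at most $2C_0\sqrt{D/k}$. Moreover, every finite tuple has discrepancy at most $2C_0\sqrt{D/k}$ from some $k$-tuple.*

*Proof.* For the first claim, pair the profiles and split each pair at random. By (3) and the triangle inequality, the expected discrepancy is at most $2C_0\sqrt{D/k}$. For the second, sample $k$ entries with replacement, and apply symmetrization and (3). ∎

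For a set $J$ of subjects with one improvement specified for each, write $\mathbf x_J$ and $\mathbf x'_J$ for their initial and improved profiles, listed in index order.

**Lemma B.2.** *Fix a set $J$ of $k$ subjects, an improvement for each, and a function $F:\mathcal X^k\to\mathbb R$ that is 1-Lipschitz for $\bar\rho$. Then*
$$\mathbb P\big(F(\mathbf x_J)-F(\mathbf x'_J)\ge c/2\big)\le2K^ke^{-kc^2/(32\sigma^2)}.$$

*Proof.* Let $\bar F$ be the mean of $F$ under $P^k$. Each increment of the Doob martingale of $F$ is a centered, $(1/k)$-Lipschitz function of the newly revealed coordinate. Assumption 2.1 therefore gives $\mathbb E_{P^k}e^{t(F-\bar F)}\le e^{\sigma^2t^2/(2k)}$. So each of the events $F\ge\bar F+c/4$ and $F\le\bar F-c/4$ has $P^k$-probability at most $e^{-kc^2/(32\sigma^2)}$.

The event in the lemma requires the first of these at $\mathbf x_J$ or the second at $\mathbf x'_J$. The law of $\mathbf x_J$ is $P^k$, and the law of $\mathbf x_J'$ is at most $K^kP^k$. ∎

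Set $k_0=\lceil64C_0^2D/c^2\rceil$ and $\Lambda=nmKe^{-c^2/(64\sigma^2)}$.

**Proof of Theorem 4.1(a).** Let $N$ be the largest number of subjects persuaded by any one belief, as a function of the types. Suppose $N\ge2k$ with $k\ge k_0$. By Lemma B.1 there are disjoint $k$-sets $I,J$ of persuaded subjects whose chosen improvements satisfy $\operatorname{disc}(\mathbf x'_I,\mathbf x'_J)\le c/4$.

For a tuple $\mathbf w$, define
$$\mathcal A_{\mathbf w}=\{\mathbf y\in\mathcal X^k:\operatorname{disc}(\mathbf y,\mathbf w)\le c/4\},\qquad F_{\mathbf w}(\mathbf z)=\inf_{\mathbf y\in\mathcal A_{\mathbf w}}\bar\rho(\mathbf z,\mathbf y).$$
Take $\mathbf w=\mathbf x_I'$, so that $F_{\mathbf w}(\mathbf x'_J)=0$. For any $\mathbf y\in\mathcal A_{\mathbf w}$, averaging (1) over $J$ gives
$$\bar\rho(\mathbf x_J,\mathbf y)\ge c+g(\mathbf y)-g(\mathbf x'_J)\ge c-\operatorname{disc}(\mathbf y,\mathbf x'_J)\ge c/2.$$
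Consequently,
$$F_{\mathbf x_I'}(\mathbf x_J)-F_{\mathbf x_I'}(\mathbf x'_J)\ge c/2.\tag{4}$$

The event (4) does not involve the belief. For fixed $I$, $J$ and improvements, the tuple $\mathbf x_I'$ is independent of the types in $J$. Hence Lemma B.2, applied conditionally on $\mathbf x'_I$, bounds its probability. There are at most $(enm/k)^{2k}$ choices of $I$, $J$ and improvements, so
$$\mathbb P(N\ge2k)\le2\,(enm/k)^{2k}K^ke^{-kc^2/(32\sigma^2)}\le2\,(e\Lambda/k)^{2k}.$$
For $k\ge k_1=\max\{k_0,\lceil2e\Lambda\rceil\}$ this is at most $2\cdot4^{-k}$. Summing the tail gives $\mathbb EN\le2k_1+2$. ∎

**Proof of Theorem 4.1(b).** Suppose the $k$ subjects in $J$ improve and end at profiles $\mathbf z_J$. By Lemma B.1, we have $\mathbf z_J\in\mathcal A_{\mathbf w}$ for some $\mathbf w\in\mathcal X^{k_0}$. Optimality of their choices gives, for every $\mathbf y\in\mathcal A_{\mathbf w}$,
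$$\bar\rho(\mathbf x_J,\mathbf y)\ge c+\bar\rho(\mathbf x'_J,\mathbf z_J)+g(\mathbf y)-g(\mathbf z_J)\ge c/2+F_{\mathbf w}(\mathbf x'_J).$$
Apply Lemma B.2 and take a union bound over $J$, the improvements, and all $\mathbf w$ with $\mathcal A_{\mathbf w}\neq\emptyset$. The probability that at least $k$ subjects improve is at most
$$2\,|\mathcal X|^{k_0}e^{-kc^2/(64\sigma^2)}(e\Lambda/k)^k.$$
This is at most $2\cdot2^{-k}$ once $k\ge\max\{64k_0\sigma^2\ln|\mathcal X|/c^2,\ 2e\Lambda\}$. Summing the tail proves the claim. ∎

**Proof of Corollary 4.2.** A uniformly random subject and their peers form a uniformly random $k$-set $S$, in which the subject is uniform. The subject's belief is the posterior given the types and signals in $S$, whichever member of $S$ they are. Apply Theorem 4.1(a) to this common belief and the $k$ subjects in $S$, and divide by $k$. ∎

## C Proofs for Section 5

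**Lemma C.1.** *There is an even function $\kappa:\mathbb R\to\{\pm1\}$ such that, for jointly Gaussian standard normals $Z,Z'$ with correlation $r$:*

1. *$|\mathbb E\,\kappa(Z)\kappa(Z')|\le r^4$;*
2. *the function $\beta(r)=\mathbb E[\kappa(Z)\Phi'(Z')]$ is continuous, vanishes at $0$, and is positive on $(0,1]$.*

*Proof.* Consider windows $\{a_0<|Z|<a_1\}$ of probability $1/2$. The contribution of such a window to $\mathbb EZ^2$ varies continuously with $a_0$. It is below $1/2$ when $a_0=0$ and above $1/2$ when $a_1=\infty$. Choose a window where it equals $1/2$, and let $\kappa$ be $-1$ on this window and $+1$ elsewhere.

Then $\mathbb E\kappa(Z)=\mathbb E[\kappa(Z)Z^2]=0$. Since $\kappa$ is even, its coefficients $\hat\kappa_j$ in the orthonormal Hermite basis vanish for $j\le3$. The first claim follows from $\mathbb E\,\kappa(Z)\kappa(Z')=\sum_j\hat\kappa_j^2r^j$ and $\sum_j\hat\kappa_j^2=1$.

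For the second claim, $\mathbb E[\Phi'(Z')\mid Z]=f(Z^2)$, where
$$f(t)=\frac1{\sqrt{2\pi(2-r^2)}}\exp\Big(-\frac{r^2t}{2(2-r^2)}\Big).$$
This gives continuity and $\beta(0)=0$. For $r>0$ the function $f$ is strictly convex. Let $L$ be the affine function that agrees with $f$ at $a_0^2$ and $a_1^2$. Then $f(Z^2)-L(Z^2)$ has the sign of $\kappa(Z)$ almost surely, and $\mathbb E[\kappa(Z)L(Z^2)]=0$. Hence $\beta(r)=\mathbb E|f(Z^2)-L(Z^2)|>0$. ∎

**Proof of Theorem 5.2.** For $Z\sim N(0,1)$, put
$$\mu=\mathbb E\big[Z\mid Z\notin[-\eta,0]\big],\qquad\gamma=\frac{q\mu}2\min_{r\in[q,1]}\beta(r),\qquad\tau=\frac{6c}\gamma,\qquad\varepsilon=\frac{\gamma\sqrt\eta}{30}.$$
The numbers $\mu,\gamma,\varepsilon$ are positive and depend only on $q$ and $\eta$, and $\varepsilon\le q/2$. Take $\delta$ small enough that $\tau\le1/2$. We shrink it twice more below.

*Step 1: Most eligible subjects belong to $J$.* By the area condition, $u_j$ is a linear combination of $R\Psi(x_j)$ and $R\Psi(x_j')$ with coefficients at most $1/q$ in absolute value. Therefore, for $i\ne j$, $e\in\{u_i,\Psi(x_i),\Psi(x'_i)\}$ and $r\in\{2,4\}$,
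$$\mathbb E\langle u_j,e\rangle^r\le(4/q^2)^r\nu_r.$$
The sum $\sum_i\|Qu_i\|^2$ is the sum of the eigenvalues of $\sum_ju_ju_j^\top$ that exceed $1/(2\tau^2)$. It is thus at most $2\tau^2$ times the sum of all squared eigenvalues, which equals $2\tau^2\sum_{i,j}\langle u_i,u_j\rangle^2$. By exchangeability and Markov's inequality,
$$\mathbb P(i\text{ is eligible and }i\notin J)\le\frac{2\tau^2(1+16n\nu_2/q^4)}{\varepsilon^2}+\frac{768\,n\nu_4}{q^8\varepsilon^4}.$$
For small $\delta$, this is at most $\eta/4$.

*Step 2: The posterior.* Condition on the types until the end of Step 5. Sums now run over $J$. By construction $\tau^2U^\top U\preceq I/2$. So the algorithm is well defined, and $B=(I-\tau^2U^\top U)^{1/2}$ has eigenvalues in $[1/\sqrt2,1]$.

The vectors $\alpha$, $\xi$ and $w$ are each standard normal, and $\alpha$ is independent of $(\xi,w)$. Gaussian conditioning gives $\xi=\tau U^\top w+B\zeta$, where $\zeta$ is standard normal and independent of $(\alpha,w)$.

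Write $\kappa_j=\kappa(\langle\alpha,u_j\rangle)$. Sign changes preserve the law of $w$, so $\alpha$, $v$ and $\zeta$ are independent standard normal vectors. For every $e$,
$$\sqrt2\,\langle\theta,e\rangle=S(e)+\langle B\zeta,e\rangle,\qquad S(e)=\langle\alpha,e\rangle+\tau\sum_jv_j\kappa_j\langle\bar u_j,e\rangle.\tag{5}$$
Thus, for $e=\Psi(x)$,
$$g(x)=\mathbb E[G_e(v)\mid s],\qquad G_e(v)=\mathbb E_\alpha\,\Phi\big(S(e)/\|Be\|\big).$$

The matrix $(\mathbb E\kappa_i\kappa_j)_{i,j\in J}$ has unit diagonal. By Lemma C.1 and the definition of $J$, its off-diagonal absolute row sums are at most $1$. Its norm is therefore at most $2$. This gives the first inequality below, and the second is its dual. For all reals $a_j$ and square-integrable $V$,
$$\mathbb E\Big(\sum_ja_j\kappa_j\Big)^2\le2\sum_ja_j^2,\qquad\sum_j(\mathbb E[\kappa_jV])^2\le2\,\mathbb EV^2.\tag{6}$$

*Step 3: Manipulation gains at most $c$.* We have $\mathbb P(s_j=0)\le0.4\eta$, so $\mathbb E[v_j^2\mid s]\le2$ for either value of $s_j$. By (6),
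$$\mathbb E\Big[\Big(\tau\sum_jv_j\kappa_j\langle\bar u_j,e\rangle\Big)^2\ \Big|\ s\Big]\le4\tau^2\|Ue\|^2\le2\|e\|^2.$$
Hence $\mathbb E[\,|S(e)|\mid s\,]\le(1+\sqrt2)\|e\|$. For unit vectors $e,e'$, linearity of $S$ gives
$$\Big|\frac{S(e)}{\|Be\|}-\frac{S(e')}{\|Be'\|}\Big|\le\sqrt2\,|S(e-e')|+2\,|S(e')|\,\|e-e'\|.$$
Since $\Phi'\le0.4$ and $0.4(2+\sqrt2)(1+\sqrt2)<4$, we obtain $|g(x)-g(y)|\le4\|\Psi(x)-\Psi(y)\|$ for every signal.

By (2), it follows that $g(y)-\rho(x_i,y)\le g(x_i)+c$ for all $y$. So subject $i$ strictly prefers to improve whenever $g(x_i')-g(x_i)>2c$.

*Step 4: A recommendation helps on average.* Fix $i\in J$ and a unit vector $e$, and put $a=\langle\bar u_i,e\rangle$. Given $\alpha$ and $v_i$, the remaining terms in (5) sum to a centered Gaussian of variance $1-\tau^2a^2$. Hence
$$\begin{aligned}\mathbb P(\langle\theta,e\rangle\ge0\mid v_i)&=\mathbb E_\alpha\,\Phi\Big(\frac{\langle\alpha,e\rangle+\tau av_i\kappa_i}{\sqrt{1-\tau^2a^2}}\Big)\\&=\tfrac12+\tau av_i\,\beta(\langle u_i,e\rangle)+O\big(\tau^2(1+v_i^2)\big).\end{aligned}$$
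Removing the denominator costs $O(\tau^2)$ because $|z\Phi'(z)|$ is bounded. The rest is Taylor's theorem, with a universal constant.

For $e=\Psi(x_i)$ we have $\langle u_i,e\rangle=0$, so the linear term vanishes. For $e=\Psi(x_i')$ we have $\langle u_i,e\rangle\ge q$ and $a\ge q-\varepsilon\ge q/2$. Averaging over $v_i$ given $s_i=1$ yields, for small $\delta$,
$$\mathbb E[g(x_i')-g(x_i)\mid s_i=1]\ge\tau\gamma-O(\tau^2)\ge5c.$$

*Step 5: The other recommendations matter little.* Let $x\in\{x_i,x_i'\}$ and $e=\Psi(x)$. For $j\in J\setminus\{i\}$ we have $|\langle\bar u_j,e\rangle|\le|\langle u_j,e\rangle|+\|Qu_j\|\le2\varepsilon$, and
$$\partial_jG_e(v)=\frac{\tau\langle\bar u_j,e\rangle}{\|Be\|}\ \mathbb E_\alpha\big[\kappa_j\,\Phi'(S(e)/\|Be\|)\big].$$
The second inequality in (6) gives $\sum_{j\ne i}(\partial_jG_e)^2\le8\tau^2\varepsilon^2/\pi\le3\tau^2\varepsilon^2$.

The Gaussian Poincaré inequality states that $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ under a standard normal law [2]. It gives $\operatorname{Var}(G_e\mid v_i)\le3\tau^2\varepsilon^2$ for every value of $v_i$. The coordinates of $v$ are independent, so
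$$g(x)-\mathbb E[g(x)\mid s_i]=\mathbb E\big[\,G_e-\mathbb E[G_e\mid v_i]\ \big|\ s\,\big].$$
By Jensen's inequality, $\operatorname{Var}(g(x)\mid s_i=1)\le3\tau^2\varepsilon^2$.

Now apply Chebyshev's inequality, conditionally on $s_i=1$. Both $g(x_i)$ and $g(x_i')$ are within $c$ of their conditional means, except with probability $6\tau^2\varepsilon^2/c^2\le\eta/4$. In that case $g(x_i')-g(x_i)\ge3c$, and $i$ is persuaded by Step 3.

Altogether, each subject is persuaded with probability at least $p-\eta/4-0.4\eta-\eta/4\ge p-\eta$. ∎

**Proof of Corollary 5.3.** The rules are homogeneous halfspaces in dimension $d^\ell$, so their VC dimension is at most $d^\ell$. Also $64\sigma^2=16A^2/d$. In the stated range of $n$, Theorem 4.1 gives $\mathrm{OPT}(n)\le Cd^\ell/c^2+CK$. Trivially $\mathrm{OPT}(n)\le n$.

For the lower bound, take $R=I$ and note that $\langle\Psi(x),\Psi(y)\rangle=(\langle x,y\rangle/d)^\ell$. If $x$ and $y$ differ in a fraction $t$ of their coordinates, then $\|\Psi(x)-\Psi(y)\|^2=2(1-(1-2t)^\ell)\le4\ell t$. Condition (2) follows from
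$$8\sqrt{\ell t}\le16\ell t/c+c\le At+c.$$
A subject is $\sqrt b$-eligible with probability at least $1/2$. Since $(P+P')/2\le KP$, comparing Rademacher and Gaussian moments gives $\nu_r\le K^2(r\ell-1)!!\,d^{-r\ell/2}$. The conditions on $n$ and $A$ also force $c^2d\ge1$.

Let $\delta$ be given by Theorem 5.2 for $q=\sqrt b$ and $\eta=1/4$. Put $\delta'=\delta/(K^2(4\ell-1)!!)$ and $c_0=\delta'$. The theorem then applies to the first $n'=\min\{n,\lfloor\delta'd^\ell/c^2\rfloor\}\ge1$ subjects, and gives $\mathrm{OPT}(n)\ge n'/4$. ∎

## D Proof of Theorem 6.1

**Suppose $T_n\not\to0$.** Pass to a subsequence on which $T_n\ge t>0$. Let $R$ project onto the eigenvectors with $\lambda_i\le2/(tn)$. There are fewer than $tn/2$ other eigenvalues, and they contribute at most $t/2$ to $T_n$. Hence $\mathbb E_P\|R\Psi\|^2\ge t/2$. The event $\|R\Psi\|^2\ge t/4$ therefore has probability at least $t/4$ under $P$, and at least $t/(4K)$ under $P'$.

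The squares of the retained eigenvalues sum to at most $2/(tn)$. It follows that $\nu_4\le\nu_2\le2K^2/(tn)$, and that $\langle R\Psi(x),R\Psi(x')\rangle\to0$ in probability. By independence of $x$ and $x'$, for large $n$ a subject is $(t/6)$-eligible with probability at least $t^2/(20K)$.

Apply Theorem 5.2 with $q=t/6$ and $\eta=t^2/(40K)$ to the first $\lfloor\delta tn/(2K^2)\rfloor$ subjects. For every fixed $c\le\delta$, it gives $\mathrm{OPT}(n)=\Omega(n)$ along the subsequence.

**Suppose $T_n\to0$.** Fix $c$ and $f>0$, and let $k=\lceil fn\rceil$. It suffices to show that the probability of persuading $2k$ subjects tends to $0$, uniformly over policies.

*Truncating the rule.* Let $\tilde\Psi$ be the projection of $\Psi$ onto the eigenvectors with $\lambda_i>1/n$, and let $\tilde h(x)=\mathbf 1\{\langle\theta,\tilde\Psi(x)\rangle\ge0\}$. These rules have VC dimension at most $nT_n=o(k)$. Below, $\operatorname{disc}$ refers to this class. For each $x$,
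$$\mathbb P_\theta\big(h(x)\ne\tilde h(x)\big)=\frac{\arcsin\|\Psi(x)-\tilde\Psi(x)\|}\pi\le\frac{\|\Psi(x)-\tilde\Psi(x)\|}2,$$
and $\mathbb E_P\|\Psi-\tilde\Psi\|^2\le T_n$. Put $\varepsilon=T_n^{1/4}$. By Markov's inequality, the set $\Theta_0=\{\theta:P(h\ne\tilde h)\le\varepsilon\}$ has prior probability at least $1-\varepsilon$.

*Typical tuples.* Say that $\theta$ *errs on* $\mathbf y\in\mathcal X^k$ if $\theta\in\Theta_0$ and $h(y_j)\neq\tilde h(y_j)$ for more than $ck/32$ indices $j$. For fixed $\theta$ and $\mathbf y\sim P^k$, this has probability at most $2^k\varepsilon^{ck/32}$. Write this bound as $\chi^{2k}$, and note that $\chi\to0$.

Call $\mathbf y$ *typical* if the prior probability that $\theta$ errs on it is at most $\chi^k$. By Markov's inequality, atypical tuples have $P^k$-measure at most $\chi^k$. Redefine $\mathcal A_{\mathbf w}$ as the set of typical $\mathbf y$ with $\operatorname{disc}(\mathbf y,\mathbf w)\le c/8$, and let $F_{\mathbf w}$ be the $\bar\rho$-distance to this set.

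*Conditioning on the types.* There are at most $4^n$ pairs of disjoint $k$-sets $I,J$. Since $k\ge fn$, $\chi\to0$ and $\sigma\to0$, a union bound and Lemma B.2 show that the types satisfy the following with probability $1-o(1)$:

1. $\mathbf x'_J$ is typical for every $k$-set $J$;
2. $F_{\mathbf x'_I}(\mathbf x_J)-F_{\mathbf x'_I}(\mathbf x'_J)<c/2$ for all disjoint $k$-sets $I,J$ with $\mathcal A_{\mathbf x'_I}\ne\emptyset$.

Fix such types. Whenever $\mathbf x'_J\in\mathcal A_{\mathbf x'_I}$, property 2 lets us choose $\mathbf y^{I,J}\in\mathcal A_{\mathbf x'_I}$ with $\bar\rho(\mathbf x_J,\mathbf y^{I,J})<c/2$. These choices depend only on the types.

Call $\theta$ *bad* if it lies outside $\Theta_0$, or errs on some $\mathbf x'_J$ or some $\mathbf y^{I,J}$. The bad set has prior probability at most $\varepsilon+2\cdot4^n\chi^k=o(1)$. Posteriors average to the prior, so with probability $1-o(1)$ its posterior probability is at most $c/32$.

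*Contradiction.* Suppose such a posterior persuades $2k$ subjects. For large $n$, Lemma B.1 splits them into sets $I,J$ with $\operatorname{disc}(\mathbf x'_I,\mathbf x'_J)\le c/8$. By property 1, we have $\mathbf x'_J\in\mathcal A_{\mathbf x'_I}$, so $\mathbf y=\mathbf y^{I,J}$ is defined.

Every $\theta$ that is not bad satisfies $h(\mathbf x'_J)-h(\mathbf y)\le c/4+2c/32$. Therefore $g(\mathbf x'_J)-g(\mathbf y)\le11c/32$. Averaging (1) over $J$ now gives
$$c\le g(\mathbf x'_J)-g(\mathbf y)+\bar\rho(\mathbf x_J,\mathbf y)<\frac{11c}{32}+\frac c2<c,$$
a contradiction. ∎
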